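# Benign Landscapes Are Shallow: Hidden Convexity and the Limits of Objective Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to obtain guarantees for non-convex learning is to design an expected loss whose local minima are all global. We ask how far this method reaches when the loss, the parameterization and the decoding rule are arbitrary.

We show that global minimization never needs much adaptivity. Suppose an expected loss can be minimized to accuracy $\delta$ by adaptive statistical queries throughout a constant-factor enlargement of a convex class of distributions. Then on the class itself it can be minimized to accuracy $3\delta$ in $O(\log(1/\delta))$ rounds, with polynomial overhead. Consequently the loss can be replaced by a convex loss of polynomial dimension and quasi-polynomial condition number. The condition number is polynomial when the enlargement is polynomially large.

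We then give an easy learning problem for which objective design fails. Staircase functions are learned by a greedy algorithm. Yet every polynomially bounded strict saddle loss that learns them has non-global local minima on a staircase with a few steps removed. Every loss that learns them with inverse polynomial margin is hard to minimize on such inputs. This holds unconditionally for statistical query algorithms, and for all efficient algorithms if learning parity with noise is hard.

## 1 Introduction

Many models are trained by running a local method on a non-convex expected loss
$$f(w)=\mathbb E_{x\sim D}[\phi(w,x)].$$
The standard explanation for the success of such methods is geometric: saddle points can be escaped, and every local minimum is global.

Chapter 2 of Huang's thesis [1], based on joint work with Ge, Jin and Yuan [2], turned this explanation into a method. It proved that noisy stochastic gradient descent finds a local minimum of any strict saddle function. For orthogonal tensor decomposition it then set aside the reconstruction error, whose landscape was unclear, and designed a new loss whose local minima are all global. The chapter closes by suggesting that the approach should extend to more problems.

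Spurious minima of one loss say little about this suggestion, since another loss may avoid them. The question has to range over all losses.

**Question:** Which learning problems have some loss, in some parameterization, whose global minimum both solves the problem and can be found?

### 1.1 Summary of Contributions

We measure access to the data by statistical queries, which return approximate expectations. A *round* is a batch of queries chosen before any of them is answered. Gradient descent uses one round per step. Our main result is that, for global minimization, almost all of these rounds can be removed.

**Theorem 1.1 (informal).** *If a loss can be globally minimized with polynomially many adaptive queries on a constant-factor enlargement of a convex class, then it can be globally minimized on the class in logarithmically many rounds.*

The loss need not be convex or continuous, and the parameter set can be arbitrary. The proof uses the concavity of the optimal value as a function of the data distribution.

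**Theorem 1.2 (informal).** *Every such loss has a convex replacement of polynomial dimension and quasi-polynomial condition number, whose minimizer decodes to a near-global minimizer of the original loss.*

For learning with noisy labels and a known input distribution, this answers the question at quasi-polynomial scale. Losses that can be minimized for all labelings, convex losses, and algorithms with polylogarithmically many rounds solve exactly the same problems (Corollary 4.1).

Hierarchical problems need many rounds, so they should lie beyond objective design. We prove this for staircase functions, which form a class of latent tree models.

**Theorem 1.3 (informal).** *Take any loss whose near-global minimizers learn staircases in dimension $d$. Unless its parameters are exponentially bad in $\sqrt d$, it is hard to minimize on staircases with $O(\sqrt d)$ steps removed. If it is strict saddle on these inputs, it has non-global local minima.*

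### 1.2 Background and Related Works

*Benign landscapes.* After [1, 2], the absence of spurious minima was proved for matrix completion [3], phase retrieval [4] and a designed loss for two-layer networks [5]. Negative results, such as those for Gaussian mixtures [6] and ReLU networks [7], concern a particular loss. Quantitative assumptions are essential here: bad minima can be removed by adding a neuron [8], and their qualitative absence can coexist with worst-case hardness [9]. We know of no earlier result that forces spurious minima for all losses on a problem that is easy for statistical queries.

*Hidden convexity.* Convex reformulations are known for specific problems, including trust-region problems [10] and two-layer networks [11]. They come from the algebraic form of the loss. Theorem 1.2 derives one from tractability alone.

*Statistical queries.* The model is due to Kearns [12]. Convex losses can be minimized in it [13], and gradient descent from a designed initialization can simulate it [14]. Feldman [15] showed that, for a known input distribution, statistical query learning can be carried out by monotone local improvement. That work is the closest to ours, and our inner loop uses its technique of simulating an algorithm on a model and moving the model along a query. Its procedure consults the data after each move. For convex losses on similar distributions, logarithmic round bounds follow from preconditioning and relative smoothness [16, 17]. Those arguments need convexity in $w$.

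*Staircases.* Abbe et al. [19] introduced staircase functions and learned them by layerwise training. Lower bounds for linear methods appear in [20]. Our hiding argument is the Fourier argument of [21], and parities were used to force adaptivity in [22]. The random rounding in Section 4 comes from reproducible learning [18].

### 1.3 Structure

Section 2 gives the definitions. Sections 3–5 state the three results and outline their proofs. The appendices prove all the lemmas.

## 2 Preliminaries

*Losses.* Fix a reference probability measure $\nu$ on a domain $X$. We identify distributions with their densities, and use the inner product and norm of $L^2(\nu)$. A *loss* is a function $\phi:W\times X\to[-1,1]$, where $W$ is any set. For $b\in L^2(\nu)$ write
$$f_b(w)=\langle b,\phi(w,\cdot)\rangle,\qquad V(b)=\inf_{w\in W}f_b(w).$$
A point $w$ is *$\delta$-optimal* for $b$ if $f_b(w)\le V(b)+\delta$.

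*Statistical queries.* Given $q:X\to[-1,1]$, an oracle for $b$ with tolerance $\tau$ returns a number within $\tau$ of $\langle b,q\rangle$. The oracle may be adaptive and randomized, but it does not see the algorithm's coins. An algorithm must succeed against every oracle.

**Definition 2.1.** A loss is *$(Q,\tau,\delta)$-tractable* on a set $\mathcal B$ if some algorithm returns a $\delta$-optimal point with probability at least $2/3$ for every $b\in\mathcal B$, using at most $Q$ queries of tolerance $\tau$ in any number of rounds.

*Enlarged classes.* Let $\mathcal C$ be a nonempty closed convex set of probability densities, of diameter at most $R$, where $R\ge1$. For $K\ge2$ define
$$\mathcal C_K=\{p+K(p'-p''):\ p,p',p''\in\mathcal C\}.$$
The definitions above make sense even if some members of $\mathcal C_K$ are signed. In our main example they are all distributions.

**Example 2.1 (Noisy labels).** Let $x$ have a known distribution, let $y\in\{\pm1\}$, and let $\nu$ make $y$ an independent fair sign. The distribution with $\mathbb E[y\mid x]=h(x)$ has density $1+yh(x)$. Take
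$$\mathcal C=\{1+yh(x):\ \|h\|_\infty\le 1/(2K+1)\}.$$
Then we may take $R=1$, and $\mathcal C_K$ is the set of all label distributions. For $K=2$, the class $\mathcal C$ consists of arbitrary labels flipped with probability $2/5$. The landscape of the square loss depends on the labels only through $h$. For that loss the noise is just a normalization: targets in $\mathcal C_2$ may be five times as large as those in $\mathcal C$.

*Strict saddle functions.* Following [1], a function $f$ on $\mathbb R^N$ is *$(\alpha,\gamma,\epsilon,\delta_0)$-strict saddle* if every $w$ satisfies one of the following:

1. $\|\nabla f(w)\|\ge\epsilon$.
2. $\lambda_{\min}(\nabla^2f(w))\le-\gamma$.
3. The point $w$ is within $\delta_0$ of a local minimum $w^\star$, and $f$ is $\alpha$-strongly convex within $2\delta_0$ of $w^\star$.

Call $f$ *$(\epsilon',\delta)$-benign* if every $w$ with $\|\nabla f(w)\|\le\epsilon'$ and $\nabla^2f(w)\succeq-\epsilon' I$ is $\delta$-optimal. In case 3, strong convexity gives
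$$f(w)-f(w^\star)\le\|\nabla f(w)\|^2/(2\alpha).\tag{1}$$
So a strict saddle function whose local minima are all global is $(\epsilon',\delta)$-benign whenever $\epsilon'<\min\{\epsilon,\gamma,\sqrt{2\alpha\delta}\}$.

A loss on $W=\mathbb R^N$ is *$\beta$-regular*, for $\beta\ge1$, if its partial derivatives in $w$ of orders one to three are continuous and bounded by $\beta$.

**Lemma 2.1 (Benign losses are tractable).** *Let $\phi$ be $\beta$-regular, and let $f_b$ be $(\epsilon,\delta)$-benign for every $b\in\mathcal C_K$, with $\epsilon\le1$. Then $\phi$ is $(Q,\tau,\delta)$-tractable on $\mathcal C_K$ with $Q,1/\tau\le\mathrm{poly}(N,\beta,K,1/\epsilon)$.*

## 3 Global Minimization in Logarithmically Many Rounds

Throughout this section and the next, $\tau,\delta,\zeta\in(0,1)$ and
$$\Gamma=\frac{QKR}{\tau\delta\zeta},\qquad r=1+\lceil\log_K(8/\delta)\rceil .$$

**Theorem 3.1 (Main Theorem).** *Suppose $\phi$ is $(Q,\tau,\delta)$-tractable on $\mathcal C_K$. Then there is an algorithm that, for every $D\in\mathcal C$, returns a $3\delta$-optimal point with probability at least $1-\zeta$. It uses $r$ rounds and $\Gamma^{O(1)}$ queries of tolerance $\Gamma^{-O(1)}$.*

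### 3.1 Algorithm

Let $\mathcal A$ be the algorithm from Definition 2.1. By decreasing $\tau$ we may assume $\tau\le\delta$. By increasing $Q$ by one we may assume that the last query of $\mathcal A$ is $\phi(w,\cdot)$, where $w$ is its output. Set
$$\sigma=\frac{\tau}{40K\sqrt Q},\qquad T=\lfloor R^2/\sigma^2\rfloor+1 .$$

For a known model $p\in\mathcal C$, let $\mathrm{est}(p,q)$ be an estimate of $\langle p,q\rangle$ with error at most $\sigma$, possibly computed with fresh randomness. To *simulate $\mathcal A$ on $p$* is to run it with fresh coins and these estimates as answers. This uses no data. The number $s$ of simulations is fixed by Lemma 3.3 below.

**Procedure 1 (Parallel global minimization).**

*Input:* an oracle for $D$ with tolerance $\sigma$.

1. Let the list $\mathcal O$ of answered queries be empty.
2. For $t=1,\dots,r$:
   - Set $p$ to a fixed member of $\mathcal C$ and start an empty batch.
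   - Repeat the following $T$ times.
     - If some pair $(q,a)\in\mathcal O$ has $|a-\mathrm{est}(p,q)|>3\sigma$, set $g=\mathrm{sign}(a-\mathrm{est}(p,q))\,q$.
     - Otherwise simulate $\mathcal A$ on $p$ independently $s$ times, and add all queries of these runs to the batch. Let $w$ be the output with the smallest estimated loss under $p$. Record $w$ as a *candidate* and set $g=\phi(w,\cdot)$.
     - Replace $p$ by the projection of $p+\sigma g$ onto $\mathcal C$.
   - Submit the batch to the oracle and add the query–answer pairs to $\mathcal O$.
3. Return the candidate whose loss, as reported by the oracle, is smallest.

### 3.2 Proof Sketch

The models in Procedure 1 need not approach $D$. We need only the following property.

**Lemma 3.1 (Good model).** *In every round $t$, some iteration has a model $p_t$ and a candidate $w_t$ such that*

1. *$|\langle D-p_t,q\rangle|\le5\sigma$ for every query $q$ submitted in an earlier round, and*
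2. *$f_D(w_t)\le f_{p_t}(w_t)+\sigma$.*

The danger is that $D$ has a much better optimum than all the $p_t$, hidden behind many further rounds of queries. To exclude this, consider
$$b_t=p_t+K(D-p_{t+1})\quad(t<r),\qquad b_r=p_r.\tag{2}$$
The added term is an amplified copy of the part of $D$ that is still unexplained after round $t$. The queries of round $t$ cannot see it, so $\mathcal A$ cannot tell $b_t$ from $p_t$. On the other hand, $D$ is exponentially close to a mixture of the $b_t$.

**Lemma 3.2 (Mixture).** *Let $D,p_1,\dots,p_r$ be any probability densities. Define $b_t$ by (2), and let $\lambda_t=K^t/\sum_{j=1}^rK^j$. Then*
$$\sum_t\lambda_tb_t=D+\lambda_1(p_1-D),\qquad V(D)\ge\sum_t\lambda_tV(b_t)-2K^{1-r}.$$

A hidden optimum of $D$ would therefore give a hidden optimum of some $b_t$, which $\mathcal A$ would miss. The function $b_t$ depends on the coins used in the simulations, so we need a statement that holds for all $b$ at once.

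**Lemma 3.3 (Certificate).** *Fix $p\in\mathcal C$ and $\eta\in(0,1)$. Simulate $\mathcal A$ on $p$ independently $s$ times, for a suitable $s=\mathrm{poly}(Q,K,R,1/\tau,1/\eta)$. With probability at least $1-\eta$ both of the following hold.*

1. *The output $w$ with the smallest estimated loss has $f_p(w)\le V(p)+\delta+2\sigma$.*
2. *Suppose $b\in\mathcal C_K$ satisfies $\|b-p\|\le KR$, and $|\langle b-p,q\rangle|\le5K\sigma$ for all queries $q$ of these runs. Then $V(b)\ge V(p)-\delta-\tau/2$.*

The three lemmas are proved in Appendix A.

*Proof of Theorem 3.1.* Take $\eta=\zeta/(rT)$. With probability at least $1-\zeta$, the conclusions of Lemma 3.3 hold at every iteration that runs simulations. Assume this event. Take $p_t,w_t$ from Lemma 3.1 and $b_t$ from (2).

For $t<r$ we have $b_t\in\mathcal C_K$ and $\|b_t-p_t\|\le KR$. Lemma 3.1 for round $t+1$ gives $|\langle b_t-p_t,q\rangle|\le5K\sigma$ for all queries of round $t$. Hence
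$$V(b_t)\ge V(p_t)-\delta-\tau/2 .$$
This also holds for $t=r$. Moreover,
$$f_D(w_t)\le f_{p_t}(w_t)+\sigma\le V(p_t)+\delta+3\sigma .$$
Averaging with the weights $\lambda_t$ and applying Lemma 3.2 gives
$$\min_tf_D(w_t)\le V(D)+2\delta+\tau/2+3\sigma+2K^{1-r}.$$
The final selection loses at most $2\sigma$. Since $\tau\le\delta$, $\sigma\le\delta/80$ and $2K^{1-r}\le\delta/4$, the total error is below $3\delta$. There are at most $rTsQ=\Gamma^{O(1)}$ queries. $\square$

**Remark (Running time).** In Example 2.1, projection onto $\mathcal C$ takes the coefficient of $y$ and clips it. Each model is therefore a program with at most $T$ clipping steps. Sampling from $\nu$ computes all the estimates to accuracy $\sigma$, except with negligible probability. So Procedure 1 runs in polynomial time if $\mathcal A$, its queries and a sampler for $\nu$ do.

**Remark (Scope).** Tractability is assumed on all of $\mathcal C_K$, which is more than tractability on a well-specified model. In Example 2.1 it means that the loss can be minimized whatever the labels are. The tensor objective of [1] is analyzed only for orthogonal tensors. It is shallow for a direct reason: one round gives all fourth moments.

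## 4 Hidden Convexity

We now turn the algorithm of Section 3 back into a loss. The new loss is random, and it is drawn without looking at the data.

**Theorem 4.1.** *Suppose $\phi$ is $(Q,\tau,\delta)$-tractable on $\mathcal C_K$. There are a dimension $N'=\Gamma^{O(1)}$, a number $\mu\ge\Gamma^{-O(r)}$, a random loss $\Psi:[-1,1]^{N'}\times X\to[0,1]$ and an accompanying map $\mathrm{dec}:[-1,1]^{N'}\to W$ with the following properties.*

1. *For every draw and every $x$, the function $\Psi(\cdot,x)$ is $1$-Lipschitz, $1$-smooth and $\mu$-strongly convex.*
2. *For each $D\in\mathcal C$, with probability at least $1-2\zeta$, every $\mu$-optimal point $u$ of $\mathbb E_D\Psi(u,x)$ decodes to a $3\delta$-optimal point of $f_D$.*

For $K=2$ the condition number is at most $\Gamma^{O(\log(2/\delta))}$. If $K\ge\delta^{-c}$ for a constant $c>0$, then $r=O(1)$ and the condition number is polynomial. By Lemma 2.1, the theorem applies to regular losses that are uniformly strict saddle and have no spurious local minima on $\mathcal C_K$.

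The theorem follows by applying the next lemma to Procedure 1.

**Lemma 4.1 (Convex lift).** *Let an algorithm use $r$ rounds of $M$ queries with tolerance $\sigma\le1$. There are a random loss on $[-1,1]^{rM}$ satisfying property 1 with $\mu\ge(\sigma\zeta/(2rM))^{O(r)}$, and a decoding map, with the following property. For each $D$ on which the algorithm succeeds with probability at least $1-\zeta$, all $\mu$-optimal points decode to a successful output with probability at least $1-2\zeta$.*

The lift has one block of variables for the answers of each round. Each block is fitted by least squares, and earlier blocks receive larger weights, so that their curvature absorbs the non-convexity of later ones. Appendix B gives the details. Applied directly to $\mathcal A$, the lemma would give a condition number exponential in $Q$. Theorem 3.1 is what makes the bound useful.

Call a positive quantity *moderate* if it and its inverse are at most $2^{\mathrm{polylog}(d)}$.

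**Corollary 4.1 (The power of objective design).** *Consider a family of learning problems indexed by $d$, whose inputs lie in the class $\mathcal C$ of Example 2.1 with $K=2$. The following statements are equivalent, each being required for every constant failure probability.*

1. *There is a possibly random loss whose $3\delta$-optimal points decode to solutions, and every draw of which is $(Q,\tau,\delta)$-tractable on all label distributions, with $Q,\tau,\delta$ moderate.*
2. *The problem is solved in $\mathrm{polylog}(d)$ rounds, with moderate tolerance and a moderate number of queries.*
3. *There is a possibly random convex $1$-Lipschitz loss, on a cube of moderate dimension, whose $\mu$-optimal points decode to solutions, with $\mu$ moderate.*

*Proof.* Theorem 3.1 gives $1\Rightarrow2$, and Lemma 4.1 gives $2\Rightarrow3$. For $3\Rightarrow1$, put $\delta=\mu/3$ and let $N'$ be the dimension. Projected subgradient descent reaches accuracy $\delta$ in $O(N'/\delta^2)$ steps, even if each subgradient has error $\delta/(4\sqrt{N'})$ in norm. Each step takes $N'$ queries, and this works for every distribution. $\square$

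## 5 Spurious Local Minima under Every Loss

The mixture argument also applies to an explicit family of inputs that is not convex.

### 5.1 Staircase Models

Let $d$ be even, and set
$$n=d/2,\qquad \ell=\lfloor\sqrt d/8\rfloor,\qquad a=1/(2d).$$
Let $x$ be uniform on $\{\pm1\}^d$, and write $\chi_S(x)=\prod_{i\in S}x_i$. For a function $h$ with values in $[-1,1]$, we write $f_h$ and $V(h)$ for the objective and its optimal value when $y\in\{\pm1\}$ has $\mathbb E[y\mid x]=h(x)$.

**Definition 5.1.** A *staircase* is a function
$$h=\sum_{t=1}^nc_t\chi_{S_t},\qquad S_t=\{i_1,\dots,i_t\},\quad c_t\in\{\pm a\},$$
where $i_1,\dots,i_n$ are distinct. A *broken staircase* is obtained by deleting $\ell$ consecutive terms and doubling all later terms.

Both kinds of input are latent tree models with six hidden states and singular transitions. To see this, draw $y$ uniformly and then draw $x_{i_1},x_{i_2},\dots$ in order. A stopping time equals $t$ with probability $|c_t|$, and is infinite otherwise. At that time the bit is chosen so that $y\chi_{S_t}(x)=\mathrm{sign}(c_t)$. All other bits are uniform. The hidden state holds the current bit, together with either the running product or the symbol "stopped".

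Staircases are easy to learn. Given $S_t$, query $y\chi_{S_t\cup\{i\}}(x)$ for each $i\notin S_t$ with tolerance $a/3$, and follow the one large answer. This takes $O(d^2)$ queries. On a broken staircase it returns the part below the break.

One might hope for a loss that does the same, learning what can be reached and ignoring the rest. The next theorem shows that no loss can ignore the rest.

**Definition 5.2.** A loss *learns staircases with margin $\Delta$* if there is a map $\mathrm{dec}$ from $W$ to functions on the cube such that, for every staircase $h$, every $\Delta$-optimal $w$ satisfies $\|\mathrm{dec}(w)-h\|\le\frac12\|h\|$.

**Theorem 5.1.** *Let $d$ be sufficiently large, and let $\phi$ learn staircases with margin $\Delta\in[2^{-\ell/10},1]$.*

1. *(Landscape.) Suppose $\phi$ is $\beta$-regular on $\mathbb R^N$, with $N,\beta\le2^{\ell/10}$. Then there are a broken staircase $b$ and a point $w$ with*
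$$\|\nabla f_b(w)\|\le2^{-\ell/8},\qquad\nabla^2f_b(w)\succeq-2^{-\ell/8}I,\qquad f_b(w)\ge V(b)+0.6\Delta .$$
*If $f_b$ is strict saddle with $\alpha,\gamma,\epsilon\ge2^{-\ell/10}$, it has a local minimum of value at least $V(b)+\Delta/2$.*

2. *(Statistical queries.) The loss is not $(2^{\ell/10},2^{-\ell/10},\Delta/4)$-tractable on broken staircases.*

3. *(All efficient algorithms.) Consider a family of such losses, one for each $d$, that can be evaluated in polynomial time and has $\Delta\ge1/\mathrm{poly}(d)$. Under the LPN assumption, no polynomial-time algorithm with access to samples finds a $\Delta/4$-optimal point with probability $2/3$ on every broken staircase.*

The LPN assumption says that no polynomial-time algorithm distinguishes, with constant advantage, two sources of examples on uniform inputs: a uniformly random parity with labels flipped with probability $1/4$, and independent random labels.

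### 5.2 Proof Sketch

Draw a random staircase $h$ as follows. Fix disjoint sets $I_1,\dots,I_\ell$ of $2\ell$ coordinates each. For $j\le\ell$, steps $(j-1)\ell+1,\dots,j\ell$ use a uniformly random $\ell$-element subset $U_j\subset I_j$, in increasing order. The remaining $n-\ell^2$ steps use fixed coordinates outside these sets. The signs $c_t$ are uniform, and all choices are independent.

Let $h_j$ be the sum of the first $j\ell$ terms, with $h_0=0$. Define
$$b_j=h_{j-1}+2(h-h_j)\quad(j<\ell),\qquad b_\ell=h_{\ell-1}.$$
For $j<\ell$, the function $b_j$ is a broken staircase. These are the functions in (2), so $h$ is almost a mixture of them. The margin forces the optimum for $h$ to be lower, on average, than the optimum for its short prefixes. Some $b_j$ must inherit this lower optimum.

**Lemma 5.1 (Hidden optimum).** *There is $j<\ell$ with $\mathbb E[V(h_{j-1})-V(b_j)]\ge0.9\Delta$.*

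However, $b_j$ looks like $h_{j-1}$ to any test that does not know the deleted coordinates.

**Lemma 5.2 (Hiding).** *Let $j<\ell$, and let $q(x,y)\in[-1,1]$ be chosen using only $h_{j-1}$ and independent randomness. Then*
$$\mathbb E\big[(\mathbb E_{b_j}q-\mathbb E_{h_{j-1}}q)^2\big]\le2^{-\ell}.$$

Take a near-global minimizer for $h_{j-1}$. By Lemma 5.2, its value, gradient and Hessian barely change when the input becomes $b_j$. By Lemma 5.1, it is then far from optimal. Appendix C proves both lemmas and all three parts of the theorem.

**Remark (Broken inputs are needed).** On unbroken staircases, the greedy algorithm minimizes the square loss over the set of staircases. The theorem says that no loss keeps this property when a vanishing fraction of the steps may be missing, although the reachable part remains easy to learn.

**Remark (One sample per loss is needed).** The results use the linearity of $f_D$ in $D$, and they fail for losses of two independent samples. Given a deterministic algorithm with $Q$ queries of tolerance $\tau$, let $w\in[-1,1]^Q$ be a list of answers, and let $q_t$ be the query that follows $w_1,\dots,w_{t-1}$. Then
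$$\mathbb E\Big[\frac1{4Q}\sum_t(w_t-q_t(x))(w_t-q_t(x'))\Big]=\frac1{4Q}\sum_t(w_t-\mathbb E_Dq_t)^2 .$$
Asking the queries in turn minimizes this objective on every distribution, and its $\tau^2/(4Q)$-optimal points are valid transcripts. Losses of several samples are studied in [24], and [1, Appendix A.3.3] uses two samples to handle third-order tensors.

## 6 Conclusion and Outlook

A loss that can be globally minimized on an enlarged convex class needs only logarithmically many rounds of access to the data, and it has a convex replacement. Staircases show that an easy hierarchical problem can lie outside the reach of every such loss. An analysis of local methods that covers broken staircases must therefore show that the minima found are useful, without showing that they are global.

Two questions remain. We do not know whether the convex replacement can have polynomial condition number when $K=2$. We also do not know whether Theorem 3.1 holds in Example 2.1 for every constant noise rate.

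## Appendix A: Detailed Analysis for Sections 2 and 3

*Proof of Lemma 2.1.* Every $b\in\mathcal C_K$ has $L^1$ norm at most $2K+1$. So $|f_b|\le2K+1$, and the gradient and Hessian of $f_b$ are $L$-Lipschitz with $L=(2K+1)\beta N^{3/2}$. At the current point, use $N+N^2$ queries to estimate the gradient and Hessian to within $\epsilon/8$ in norm. Put $\eta=3\epsilon/(8L)$.

If the estimated gradient has norm at least $\epsilon/2$, a step of length $\eta$ against it lowers $f_b$ by at least $L\eta^2/2$.

If the estimated Hessian has a unit eigenvector $v$ with eigenvalue at most $-\epsilon/2$, one of the steps $\pm\eta v$ lowers $f_b$ by at least
$$\frac{3\epsilon}{16}\eta^2-\frac L6\eta^3=\frac{L\eta^3}3 .$$
Two value queries of tolerance $L\eta^3/12$ find a sign that gains at least half of this.

Since $f_b$ is bounded, after polynomially many steps neither case applies. The true gradient then has norm at most $\epsilon$, and the true Hessian is at least $-\epsilon I$. So the point is $\delta$-optimal. $\square$

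*Proof of Lemma 3.1.* Say that an iteration *makes progress* if $\langle D-p,g\rangle>\sigma$. Projection onto $\mathcal C$ does not increase the distance to $D$, and $\|g\|\le1$. So after such an iteration the new model $p'$ satisfies
$$\|p'-D\|^2\le\|p-D\|^2-2\sigma\langle D-p,g\rangle+\sigma^2\le\|p-D\|^2-\sigma^2 .$$
Since $T>R^2/\sigma^2$, some iteration of the round makes no progress.

Oracle answers and model estimates each have error at most $\sigma$. Hence the first branch of the procedure always makes progress, and our iteration takes the second branch. All stored discrepancies are then at most $3\sigma$, which gives property 1. There $g=\phi(w,\cdot)$, so the absence of progress is property 2. $\square$

*Proof of Lemma 3.2.* Put $e_t=p_t-D$. Then $b_t-D=e_t-Ke_{t+1}$ for $t<r$, and $b_r-D=e_r$. Because $\lambda_{t+1}=K\lambda_t$, the sum $\sum_t\lambda_t(b_t-D)$ telescopes to $\lambda_1e_1$. For every $w$,
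$$f_D(w)=\sum_t\lambda_tf_{b_t}(w)-\lambda_1\big(f_{p_1}(w)-f_D(w)\big)\ge\sum_t\lambda_tV(b_t)-2\lambda_1 .$$
Take the infimum over $w$ and use $\lambda_1\le K^{1-r}$. $\square$

*Proof of Lemma 3.3.* Since $\sigma\le\tau$, the simulated answers are valid for $p$. So some run returns a $\delta$-optimal point, except with probability $3^{-s}$. Selecting by estimated loss costs at most $2\sigma$. This proves part 1.

For part 2, associate with a run the operator $G=\sum_iq_i\otimes q_i$ on $L^2(\nu)$, where the sum is over its queries. Its Hilbert–Schmidt norm is at most $Q$. Let $\Sigma=\mathbb EG$, and let $\widehat\Sigma$ be the average over the $s$ runs. By independence,
$$\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le Q^2/s .$$
We can therefore choose $s$ of the stated size so that $3^{-s}\le\eta/2$ and, with probability at least $1-\eta/2$,
$$\|\widehat\Sigma-\Sigma\|_{\rm HS}\le\frac{\tau^2}{64K^2R^2}.\tag{3}$$

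Assume (3). Let $b$ be as in the statement, and put $e=b-p$. Then
$$\langle e,\widehat\Sigma e\rangle\le Q(5K\sigma)^2=\tau^2/64,$$
so $\langle e,\Sigma e\rangle\le\tau^2/32$.

Now hold $b$ fixed and consider one fresh simulation on $p$. Its queries satisfy $\mathbb E\sum_i\langle e,q_i\rangle^2=\langle e,\Sigma e\rangle$. By Markov's inequality, with probability at least $7/8$,
$$|\langle e,q_i\rangle|\le\tau/2\quad\text{for all }i.\tag{4}$$

Define an oracle for $b$ that gives the simulated answer for $p$ whenever this is within $\tau$ of $\langle b,q\rangle$, and gives the exact answer otherwise. Run $\mathcal A$ against it with the same coins. This run returns a $\delta$-optimal point for $b$ with probability at least $2/3$. On the event (4) the two runs coincide, because $\sigma+\tau/2\le\tau$.

Both events occur together with positive probability. The last query is the loss of the output. So there is a point $w'$ that is $\delta$-optimal for $b$ and has $|f_b(w')-f_p(w')|\le\tau/2$. Hence
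$$V(b)\ge f_b(w')-\delta\ge V(p)-\tau/2-\delta.\qquad\square$$

## Appendix B: Detailed Analysis for Section 4

*Proof of Lemma 4.1.* Extend the algorithm to all answer sequences, using zero queries and a default output where it is undefined. Draw its coins in advance. Write $u=(u_1,\dots,u_r)$ with $u_t\in[-1,1]^M$.

*Rounding.* Draw independent shifts $\xi_{t,i}$ uniformly from $[0,\sigma)$. Let $[u]$ be obtained by rounding each $u_{t,i}$ down to the grid $\xi_{t,i}+\sigma\mathbb Z$. Let $q_t(x;[u]_{<t})\in[-1,1]^M$ be the vector of queries in round $t$ when the earlier answers are $[u]_{<t}$. Let $\mathrm{dec}(u)$ be the output on the answers $[u]$.

*The loss.* Put $\kappa=\zeta\sigma/(4rM)$. Choose a smooth $\sigma$-periodic function $\theta$ with values in $[0,1]$ that vanishes within $\kappa/2$ of $\sigma\mathbb Z$ and equals $1$ at distance at least $\kappa$. We may take $|\theta'|\le C/\kappa$ and $|\theta''|\le C^2/\kappa^2$ for an absolute constant $C\ge1$. Set $L=C^2rM^2/\kappa^2$ and $\Lambda=12L+1$, and define
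$$G_t(u,x)=q_t(x;[u]_{<t})\prod_{j<t}\prod_{i=1}^M\theta(u_{j,i}-\xi_{j,i}),$$
$$\Psi(u,x)=\sum_{t=1}^r\Lambda^{-t}\|u_t-G_t(u,x)\|^2 .$$
The product vanishes near every discontinuity of the rounding, so $\Psi$ is smooth in $u$.

*Convexity.* For a direction $v$, the product rule and $\|q_t\|\le\sqrt M$ give
$$\|DG_t[v]\|^2\le L\|v_{<t}\|^2,\qquad|\langle u_t-G_t,D^2G_t[v,v]\rangle|\le2L\|v_{<t}\|^2 .$$
The second derivative of $\|u_t-G_t\|^2$ along $v$ equals
$$2\|v_t-DG_t[v]\|^2-2\langle u_t-G_t,D^2G_t[v,v]\rangle .$$
It therefore lies between $\|v_t\|^2-6L\|v_{<t}\|^2$ and $4\|v_t\|^2+8L\|v_{<t}\|^2$. Using $\sum_{t>j}\Lambda^{-t}\le\Lambda^{-j}/(12L)$, we obtain
$$\tfrac12\Lambda^{-r}\|v\|^2\le\tfrac12\sum_j\Lambda^{-j}\|v_j\|^2\le D^2\Psi[v,v]\le5\sum_j\Lambda^{-j}\|v_j\|^2\le\|v\|^2 .$$
Since $L\ge M$, we also have
$$0\le\Psi\le\frac{4M}{12L}\le1,\qquad \|\nabla\Psi\|\le\frac{4\sqrt M(1+\sqrt L)}{12L}\le1 .$$
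So property 1 holds with $\mu=\Lambda^{-r}\kappa^2/4$, which has the stated size.

*The minimizer.* Define $u^\star$ recursively by $u_t^\star=\mathbb E_D\,q_t(x;[u^\star]_{<t})$. The answers $[u^\star]$ come from a valid oracle whose randomness is independent of the algorithm's coins. So $\mathrm{dec}(u^\star)$ is a successful output with probability at least $1-\zeta$.

The vector $u_t^\star$ is independent of the shifts of round $t$. Hence, except with probability $rM\cdot4\kappa/\sigma=\zeta$, every coordinate of $u^\star$ is at distance at least $2\kappa$ from its grid. Assume this event.

Within distance $\kappa$ of $u^\star$, all cutoffs equal $1$ and $[u]=[u^\star]$. On this set,
$$\mathbb E_D\Psi(u,x)=\sum_t\Lambda^{-t}\|u_t-u_t^\star\|^2+\text{constant}.$$
Thus the gradient vanishes at $u^\star$, and $u^\star$ is the global minimizer. By strong convexity, a $\mu$-optimal point $u$ satisfies $\frac14\Lambda^{-r}\|u-u^\star\|^2\le\mu$, that is, $\|u-u^\star\|\le\kappa$. Therefore $\mathrm{dec}(u)=\mathrm{dec}(u^\star)$. $\square$

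## Appendix C: Detailed Analysis for Section 5

*Proof of Lemma 5.1.* Fix $j\le\ell$ and $\iota>0$. Choose an $\iota$-optimal point $w$ for $h_{j-1}$, as a function of $h_{j-1}$ alone. The later signs are symmetric, so $\mathbb E[h\mid h_{j-1}]=h_{j-1}$. Since $f_h$ is affine in $h$,
$$\mathbb Ef_h(w)=\mathbb Ef_{h_{j-1}}(w)\le\mathbb EV(h_{j-1})+\iota .\tag{5}$$

By Parseval's identity,
$$\|\mathrm{dec}(w)-h\|^2\ge a^2\,\#\{t>\ell^2:\ c_t\langle\mathrm{dec}(w),\chi_{S_t}\rangle\le0\}.$$
The signs $c_t$ with $t>\ell^2$ are independent of $w$ and of the sets $S_t$. So the count dominates a $\mathrm{Binomial}(n-\ell^2,1/2)$ variable. As $\ell^2\le n/32$, Hoeffding's inequality shows that it exceeds $n/4$ with probability at least $1-e^{-n/10}\ge0.99$.

On this event $\|\mathrm{dec}(w)-h\|>\frac12\|h\|$, so $f_h(w)>V(h)+\Delta$. Combining this with (5) and letting $\iota\to0$ gives
$$\mathbb EV(h_{j-1})\ge\mathbb EV(h)+0.99\Delta\qquad(1\le j\le\ell).$$

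Apply Lemma 3.2 with $K=2$, $r=\ell$, $D=1+yh$ and $p_j=1+yh_{j-1}$. Taking expectations, for large $d$ we get
$$\sum_j\lambda_j\,\mathbb E[V(h_{j-1})-V(b_j)]\ge0.99\Delta-2^{2-\ell}\ge0.9\Delta .$$
So one of these expectations is at least $0.9\Delta$. The one with $j=\ell$ is zero. $\square$

*Proof of Lemma 5.2.* Every $S_t$ with $t>j\ell$ contains $U_j$. Therefore
$$b_j-h_{j-1}=\chi_{U_j}\,\rho,\qquad\rho=2\sum_{t>j\ell}c_t\chi_{S_t\setminus U_j}.\tag{6}$$
The pair $(h_{j-1},\rho)$ is independent of $U_j$, and
$$|h_{j-1}|+2|\rho|\le4an=1.\tag{7}$$
Put $q_1(x)=\frac12(q(x,1)-q(x,-1))$. Then
$$\mathbb E_{b_j}q-\mathbb E_{h_{j-1}}q=\langle q_1\rho,\chi_{U_j}\rangle .$$
Condition on $q$ and $\rho$. The squared Fourier coefficients of $q_1\rho$ sum to at most $1$, and $U_j$ is uniform over $\binom{2\ell}{\ell}\ge2^\ell$ sets. The bound follows. $\square$

For the rest of this appendix, fix $j$ as in Lemma 5.1.

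*Proof of Theorem 5.1, part 1.* The function $f_{h_{j-1}}$ is bounded below and has Lipschitz gradient and Hessian. Along a minimizing sequence its gradient tends to zero and the negative part of its Hessian tends to zero. Otherwise a step as in Lemma 2.1 would go below the infimum. So we can choose $w$, depending only on $h_{j-1}$, with
$$\|\nabla f_{h_{j-1}}(w)\|\le2^{-\ell/8-1},\qquad\nabla^2f_{h_{j-1}}(w)\succeq-2^{-\ell/8-1}I .$$

Let $F=f_{b_j}-f_{h_{j-1}}$ and $Z=|F(w)|+\|\nabla F(w)\|+\|\nabla^2F(w)\|_{\rm F}$. Applying Lemma 5.2 to the loss and to each partial derivative gives
$$\mathbb EZ\le(1+\beta\sqrt N+\beta N)2^{-\ell/2}\le3\cdot2^{-0.3\ell}.$$
Hence $\Pr[Z>2^{-\ell/8-1}]\le6\cdot2^{-0.175\ell}$.

The variable $V(h_{j-1})-V(b_j)$ is at most $2$ and has mean at least $0.9\Delta$. So it is at least $0.7\Delta$ with probability at least $0.1\Delta\ge0.1\cdot2^{-0.1\ell}$. For large $d$, some outcome has both this gap and $Z\le2^{-\ell/8-1}$.

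Let $b=b_j$ for this outcome. The gradient and Hessian bounds follow from the bound on $Z$, and
$$f_b(w)\ge V(h_{j-1})-Z\ge V(b)+0.6\Delta .$$
If $f_b$ is strict saddle with the stated parameters, then $w$ satisfies neither case 1 nor case 2. By (1), the nearby local minimum $w^\star$ has
$$f_b(w^\star)\ge f_b(w)-2^{-\ell/4+\ell/10}\ge V(b)+\Delta/2 .\qquad\square$$

*Proof of part 2.* Suppose the loss is tractable with these parameters. Run the algorithm $\lceil\log_3(16/\Delta)\rceil$ times, evaluate each output with tolerance $\Delta/16$, and keep the best. The expected excess loss is at most
$$\Delta/4+\Delta/8+2\cdot\Delta/16=\Delta/2 .$$
This algorithm uses $Q'=O(\ell\,2^{\ell/10})$ queries of tolerance $\tau'=2^{-\ell/10}/16$.

Run it with exact answers for $h_{j-1}$, and let $w$ be its output. By Lemma 5.2 and Markov's inequality, all these answers are valid for $b_j$, except with probability $Q'2^{-\ell}/\tau'^2$. Couple the run with an oracle for $b_j$ that gives the same answers whenever they are valid. This yields
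$$\mathbb Ef_{b_j}(w)\le\mathbb EV(b_j)+\Delta/2+O(\ell\,2^{-0.7\ell}).$$
Applying Lemma 5.2 to $\phi(w,\cdot)$ gives
$$\mathbb Ef_{b_j}(w)\ge\mathbb EV(h_{j-1})-2^{-\ell/2}.$$
By Lemma 5.1, $0.4\Delta\le2^{-\ell/2}+O(\ell\,2^{-0.7\ell})$. This is false for large $d$. $\square$

*Proof of part 3.* Suppose such an algorithm exists. By repeating it and validating on fresh samples, we may assume that its expected excess loss on every broken staircase is at most $\Delta/2$.

We are given examples $(x_{I_j},z)$ with $2\ell$ uniform input bits. Either $z$ is an independent fair sign, or $\mathbb E[z\mid x]=\frac12\chi_U(x)$ for a secret $U\subseteq I_j$. An odd number of input bits can be padded by one.

Draw $(h_{j-1},\rho)$ as in (6), which does not require $U_j$. Complete each input with uniform bits, and draw $y\in\{\pm1\}$ with
$$\mathbb E[y\mid x,z]=h_{j-1}(x)+2z\rho(x).$$
This is possible by (7). Run the algorithm on these examples to get $w$. Then take a fresh example and accept with probability $\frac12(1+\phi(w,(x,y)))$. If the algorithm exceeds its time bound or gives an invalid output, accept.

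If $z$ is independent, the examples have regression function $h_{j-1}$, so we accept with probability at least $\frac12(1+\mathbb EV(h_{j-1}))$. If $U$ is a uniform $\ell$-element set, they have regression function $b_j$, so we accept with probability at most $\frac12(1+\mathbb EV(b_j)+\Delta/2)$. By Lemma 5.1 the difference is at least $0.2\Delta$.

Thus the difference is at least $0.1\Delta$ for at least a $0.1\Delta$ fraction of the $\ell$-element secrets. These form at least a $0.1\Delta/(2\ell+1)$ fraction of all secrets.

We finish with the usual random self-reduction [23]. Multiplying $z$ by $\chi_{U'}(x)$ for a uniform set $U'\subseteq I_j$ makes the secret uniform and preserves the independent case. Try polynomially many sets $U'$ and every $j<\ell$. For each choice, estimate the acceptance probability to within $0.01\Delta$, both on the given examples and on independent labels that we generate ourselves. Report a parity if some pair of estimates differs by more than $0.05\Delta$.

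This test is correct with high probability in both cases. It runs in time $\mathrm{poly}(d)=\mathrm{poly}(\ell)$, contradicting the LPN assumption. $\square$
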